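# Counting the Ties: A Short Proof of the Fleder–Hosanagar Theorem on Recommenders and Sales Concentration

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main analytical result of Fleder and Hosanagar (2008). In their model two products compete, a recommender suggests the current best seller, and each consumer accepts the suggestion with a fixed probability. They show that market shares converge to one of at most two values, and they find the probability of each. We derive this from one identity: the expected value of a certain score of a product's lead is proportional to the expected number of ties so far. The identity shows that ties must stop, and it also gives each product's chance of winning. Beyond basic properties of expectation, the proof uses only the strong law of large numbers for coin tosses. It gives almost sure convergence on the model's whole parameter range, including the critical values. We also recover the model's conclusions about concentration, correcting them at four boundary values of consumer preference.

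## 1. INTRODUCTION

A recommender that learns from sales also shapes them. A product that pulls ahead is suggested more often, and the suggestions help it stay ahead. Must one product eventually lead for good? If so, which one, and with what share?

Fleder and Hosanagar (2008) answer these questions for a two-product urn model. Their Propositions 1 and 3 give the distribution of the limiting market share, and we regard this as their main theorem. Their Proposition 2 translates it into a statement about sales concentration.

Their proof follows the market from one tie to the next. It finds the chance that a tie is the last, then sums over repeated attempts to break away. We show that neither calculation is needed. Give a product zero points unless it leads, and score its lead by a suitable geometric sum. On average, this score then changes only at a tie, where it rises by a fixed amount. At least one product has a bounded score, so the expected number of ties is finite. A bounded score ends at its maximum if the product wins and at zero if it loses, so the same equation gives the chance of winning.

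Section 2 discusses earlier proofs and the sources of our ideas. Section 3 sets out the model, Section 4 states the results, and Section 5 concludes. The complete proofs are in the appendix.

## 2. PRIOR WORK

The model is a generalized urn in the sense of Hill et al. (1980), who study the convergence of such urns and their possible limits. Fleder and Hosanagar (2008) obtain the exact limiting distribution by treating the sales lead as a random walk. They quote the hitting probabilities of a simple random walk, compute no-return probabilities in three parameter regions, and sum a geometric series over successive ties. Our references to their numbered results follow the working paper; a journal version appeared in 2009.

Two later studies are close. Hisakado and Mori (2011) analyze the same process as a voting model. They compute the limiting weights from Catalan generating functions and a geometric series over changes of leader. Analytis et al. (2019) prove almost sure convergence for a much wider class of ranking-based processes. They bound from below the chance of keeping a lead forever and apply the bound at successive stopping times. Like them, we apply the strong law once the ranking has settled.

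The shortest earlier route we know is the textbook method for birth-and-death chains (see Durrett 2005). One builds a scale function on each half-line and matches the two at the origin to obtain a martingale. One then applies the martingale convergence theorem, or optional stopping on growing intervals. Our score is one half of that scale function, whose geometric form goes back to de Moivre's treatment of gambler's ruin. We leave it unmatched at the origin, because its drift there is what counts the ties.

The resulting identity is a discrete Tanaka formula in expectation. Such formulas are well known; Szabados and Székely (2007) give versions and history. Markowsky (2011) uses Brownian local time to study expected values of birth-and-death chains, which is a closely related idea.

In summary, the limiting distribution is known, and so are scale functions and Tanaka formulas. The routes above to that distribution rest on hitting probabilities, path enumeration, or a martingale theorem. Our contribution is a proof in which a one-step calculation and a telescoping sum replace those tools.

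## 3. PROBLEM DEFINITION

### 3.1 Assumptions and Model

The assumptions are those of Fleder and Hosanagar, for one fixed segment of consumers.

**Assumption 1.** *At each time $t=1,2,\dots$, one unit of either product $w$ or product $b$ is sold.*

**Assumption 2.** *The firm recommends the product with more sales so far, and breaks ties with a fair coin.*

**Assumption 3.** *Independently of the past, the consumer follows the recommendation with probability $r\in(0,1)$. Otherwise the consumer chooses $w$ with probability $p\in[0,1]$.*

Let $Z_t$ be sales of $w$ minus sales of $b$ just before purchase $t$, so $Z_1=0$. The sales record is seeded with one unit of each product, so the share of $w$ is $X_t=\frac12+\frac{Z_t}{2(t+1)}$. Given the past, purchase $t$ is $w$ with probability

$$
f(Z_t)=\begin{cases} l:=p(1-r), & Z_t<0,\\ m:=p(1-r)+r/2, & Z_t=0,\\ h:=p(1-r)+r, & Z_t>0.\end{cases} \tag{1}
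$$

Thus $0\le l<h\le1$ and $0<m<1$. Let $N$ be the number of *ties*, meaning times $t\ge1$ with $Z_t=0$.

### 3.2 Problem Statement

The concentration of shares $(x,1-x)$ is measured by $G(x)=|x-\frac12|$, which is proportional to their Gini coefficient. Without recommendations, the long-run concentration is $G(p)$. The problem is to find the distribution of $X_\infty=\lim X_t$ and to compare $G(X_\infty)$ with $G(p)$.

## 4. RESULTS

### 4.1 Limiting Market Shares

Write $x^+=\max(x,0)$ and give the two products the weights

$$
\alpha=m\,\frac{(2h-1)^+}{h},\qquad \beta=(1-m)\,\frac{(1-2l)^+}{1-l}.
$$

Because $l<h$, at least one weight is positive.

**Proposition 1.** *Limiting distribution. Under Assumptions 1–3, $X_t$ converges almost surely, and*

$$
P(X_\infty=h)=\frac{\alpha}{\alpha+\beta},\qquad P(X_\infty=l)=\frac{\beta}{\alpha+\beta},\qquad E[N]=\frac1{\alpha+\beta}.
$$

Noting which weights vanish gives Fleder and Hosanagar's Propositions 1 and 3. In Case 2 below, $\beta/(\alpha+\beta)$ is their constant $\gamma$.

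| Case | Condition on $l,h$ | Equivalent condition on $p,r$ | $P(X_\infty=l)$ | $P(X_\infty=h)$ |
|---|---|---|---|---|
| 1 | $h\le\frac12$ | $p\le\frac{1/2-r}{1-r}$ | $1$ | $0$ |
| 2 | $l<\frac12<h$ | $\frac{1/2-r}{1-r}<p<\frac{1/2}{1-r}$ | $\gamma$ | $1-\gamma$ |
| 3 | $l\ge\frac12$ | $p\ge\frac{1/2}{1-r}$ | $0$ | $1$ |

In Case 2 both weights are positive, so either product can end with the majority. This is their Corollary 1.

For example, $p=0.7$ and $r=0.5$ give $\alpha=42/85$ and $\beta=12/65$. The share of $w$ tends to $0.35$ with probability $0.272$ and to $0.85$ with probability $0.728$. On average the market is tied about $1.47$ times, counting the start.

### 4.2 Effect on Sales Concentration

Whether a limit is more concentrated than $p$ depends on two thresholds,

$$
p_-=\frac{1-r}{2-r}\;<\;\frac12\;<\;p_+=\frac1{2-r}.
$$

**Proposition 2.** *Concentration at the limits. Under Assumptions 1–3, for $p\notin\{0,p_-,p_+,1\}$, concentration compares with $G(p)$ as follows.*

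| Case | Effect on concentration |
|---|---|
| 1 and 3 | Higher at the unique limit |
| 2A: Case 2 with $p_-<p<p_+$ | Higher at both limits |
| 2B: Case 2 with $p<p_-$ or $p>p_+$ | Higher at one limit, lower at the other |

*At the four remaining values, $G(l)=G(p)$ if $p\in\{0,p_+\}$, and $G(h)=G(p)$ if $p\in\{p_-,1\}$.*

This is Fleder and Hosanagar's Proposition 2, except that their table reports strict changes at these four values too. Their expression for expected concentration follows directly from Proposition 1:

$$
E[G(X_\infty)]=\frac{\alpha\,G(h)+\beta\,G(l)}{\alpha+\beta}.
$$

## 5. CONCLUSIONS AND FUTURE WORK

In the two-product model, one identity shows that a permanent leader emerges and gives the odds on which product it is. The proof takes expectations only at fixed times. It computes no return probability, never restarts the process at a random time, and invokes no martingale theorem.

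The proof of Proposition 1 uses only $0\le l<h\le1$ and $0<m<1$, so it also covers biased tie-breaking. It does rely on the lead being a single integer. Whether a similar count of ties is useful with three or more products is a question we leave open.

## APPENDIX

Generate the process from independent uniform variables $U_1,U_2,\dots$ on $(0,1)$, letting purchase $t$ be $w$ exactly when $U_t<f(Z_t)$. The strong law of large numbers says that, for each fixed $q\in[0,1]$, the fraction of $s\le t$ with $U_s<q$ tends to $q$ almost surely.

"By symmetry" below refers to exchanging the names of the products. This replaces $(l,m,h)$ by $(1-h,1-m,1-l)$, swaps $\alpha$ and $\beta$, and leaves $N$ unchanged.

**Proof of Proposition 1.**

*(i) The identity.* Put $\rho=(1-h)/h$ and define the score

$$
\varphi(z)=1+\rho+\dots+\rho^{z-1}\quad(z\ge1),\qquad \varphi(z)=0\quad(z\le0).
$$

Given $Z_t=z$, the expected change in the score at the next purchase is $0$ if $z<0$, is $m$ if $z=0$, and is $h\rho^z-(1-h)\rho^{z-1}=0$ if $z>0$ (with $\rho^0=1$). Summing over time gives

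$$
E[\varphi(Z_t)]=m\sum_{s<t}P(Z_s=0)\;\uparrow\; m\,E[N]\qquad\text{as }t\to\infty. \tag{2}
$$

*(ii) The shares converge.* If $h>\frac12$, then $\rho<1$ and $\varphi$ is bounded, so (2) gives $E[N]<\infty$. Otherwise $l<\frac12$, and $E[N]<\infty$ by symmetry.

The lead cannot change sign without a tie. Hence, almost surely, exactly one of the events

$$
W=\{Z_t>0\text{ for all large }t\},\qquad B=\{Z_t<0\text{ for all large }t\}
$$

occurs. On $W$, for all large $t$, purchase $t$ is $w$ exactly when $U_t<h$. The strong law therefore gives $X_t\to h$ almost surely on $W$. Likewise $X_t\to l$ almost surely on $B$.

*(iii) The chance of winning.* We show that $P(W)=\alpha E[N]$.

Suppose $h>\frac12$. Then $Z_t\to\infty$ on $W$ by (ii), while the score is eventually zero on $B$. So $\varphi(Z_t)\to\mathbf 1_W/(1-\rho)$ almost surely, and bounded convergence in (2) gives

$$
P(W)=m(1-\rho)E[N]=\alpha E[N].
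$$

Suppose $h\le\frac12$, so that $\alpha=0$. A lead $z\ge1$ is erased by the next $z$ purchases with probability $(1-h)^z\ge2^{-z}$. Thus $P(Z_t=z)\le2^zP(Z_{t+z}=0)$, which tends to $0$ because $E[N]<\infty$. Also $\rho\ge1$, so $\varphi(z)\ge z^+$. For every integer $K\ge1$, Markov's inequality and (2) now give

$$
P(W)\le\limsup_t P(Z_t>0)=\limsup_t P(Z_t\ge K)\le \frac{m\,E[N]}{K}.
$$

Hence $P(W)=0=\alpha E[N]$.

By symmetry, $P(B)=\beta E[N]$. Since $P(W)+P(B)=1$, we have $E[N]=1/(\alpha+\beta)$, and the two probabilities follow. □

**Proof of Proposition 2.**

Substituting (1) and factoring gives

$$
G(l)^2-G(p)^2=r(2-r)\,p\,(p_+-p),\qquad G(h)^2-G(p)^2=r(2-r)(1-p)(p-p_-).
$$

The signs of these products give Cases 2A and 2B, and their zeros give the four boundary values. In Case 1 the limit is $l$ and $p\le h\le\frac12<p_+$, so the first product is positive unless $p=0$. In Case 3 the limit is $h$ and $p\ge l\ge\frac12>p_-$, so the second is positive unless $p=1$. □
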